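# A short proof of the two-period convex hull theorem for two-item lot-sizing with one-way substitution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing; Product substitution; Facet defining inequalities; Convex hull; Order ideals

## Abstract

We consider uncapacitated lot-sizing with two items and positive demands, where the first item may be delivered in place of the second. Yaman proved that, for two periods, the $(l_1,l_2,S^1,S^2)$-inequalities and the trivial constraints describe the convex hull of the feasible production and setup vectors. We give a short proof that writes each solution of this system explicitly as an average of production plans. For any number of periods, we also give short proofs of her two other principal results on these inequalities: the conditions under which they define facets, and the description of the projection of the facility location relaxation.

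## 1. Introduction

In this paper we revisit the *two-item uncapacitated lot-sizing problem with one-way substitution* (*2ULS*). The demands for two items must be met on time over $n$ periods, production requires a setup, and item 1 may replace item 2. Balakrishnan and Geunes [1] and Hsu, Li and Xiao [7] give dynamic programming algorithms for lot-sizing with substitution. For a single item, Barany, Van Roy and Wolsey [2] describe the convex hull by the $(l,S)$-inequalities, and Krarup and Bilde [8] give a tight *uncapacitated facility location* (*UFL*) formulation.

The polyhedral study of *2ULS* is due to Yaman [10]. She introduces the $(l_1,l_2,S^1,S^2)$-inequalities and, for positive demands, proves three theorems about them.

- With the trivial constraints, they describe the projection of the linear relaxation of the *UFL* formulation [10, Theorem 5]. The proof uses one lemma on extreme rays and six lemmas on redundant inequalities.
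- They define facets exactly when one of three conditions holds [10, Theorem 6]. The proof treats the conditions one at a time.
- With the trivial constraints, they describe the convex hull when $n=2$ [10, Theorem 7]. The proof establishes fifteen properties of the coefficients of an unknown facet and then examines seven cases.

We are not aware of other proofs of these theorems. Our main aim is a direct proof of the third. In two periods, the three optional setups compete for only one demand, that of item 2 in period 2. The inequalities say that the shares of this demand needed by the three setups add up to at most one. Laying the shares side by side in the unit interval gives the required convex combination. We also reprove the first two theorems. Ordering the item–period pairs reduces the projection to one minimum cut argument and merges the three facet conditions into one. No result of [10] is assumed. Beyond basic polyhedral theory we use only the max-flow min-cut theorem, and only for the projection.

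The techniques have earlier sources. Proving a convex hull result by assigning sets of prescribed measure to the variables is the method of Zuckerberg [11], which we use in the unit interval form of Gupte et al. [6]. Bärmann and Schneider [3] apply it to single-item lot-sizing. Rardin and Wolsey [9] describe projections of multicommodity formulations by cuts, and Cárdenas-Barrón, Melo and Santos [4] project a related *UFL* formulation using total unimodularity. Our validity proof adapts the usual one for the $(l,S)$-inequalities. Our facet proof keeps the strategy of [10], which perturbs tight solutions for sufficiency and enlarges the index set for necessity.

Section 2 presents the model and the inequalities. Section 3 treats the trivial facets, the projection, the facet conditions and the two-period theorem, in this order. The proof of the two-period theorem, in Section 3.3, depends only on Section 2. Section 4 contains final remarks.

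## 2. The model and the $(l_1,l_2,S^1,S^2)$-inequalities

Let $T=\{1,\dots,n\}$. For item $i$ and period $t$, let $d_t^i$ be the demand, $x_t^i$ the production and $y_t^i$ the setup variable. As in the polyhedral analysis of [10], all demands are positive.

We call the elements of $V=\{1,2\}\times T$ *nodes*, and for $j=(i,t)$ we write $d_j,x_j,y_j$ for $d_t^i,x_t^i,y_t^i$. Order the nodes by
$$(i,t)\preceq(i',t')\iff i\le i'\ \text{ and }\ t\le t'.$$
Thus $j\preceq k$ means that production at $j$ can meet the demand at $k$, and we then say that $k$ is *above* $j$. The least node is $r=(1,1)$ and the greatest is $m=(2,n)$. For $A\subseteq V$, let $x(A)=\sum_{j\in A}x_j$, and similarly for $y$ and $d$. Put
$$D_j(A)=d(\{k\in A:k\succeq j\}),\qquad M_j=D_j(V).$$
A set $A\subseteq V$ is an *ideal* if $j\preceq k$ and $k\in A$ imply $j\in A$. The ideals are the sets
$$A(l_1,l_2)=\{(1,t):t\le l_1\}\cup\{(2,t):t\le l_2\},\qquad n\ge l_1\ge l_2\ge0.$$

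In this notation, the feasible set $X$ of [10] is defined by
$$x(V)=d(V),\tag{1}$$
$$0\le x_j\le M_jy_j\quad\forall j\in V,\tag{2}$$
$$x(A)\ge d(A)\quad\text{for all ideals }A,\tag{3}$$
$$y_j\in\{0,1\}\quad\forall j\in V.\tag{4}$$
Here (3) collects constraints (14) and (15) of [10]. The *2ULS polytope* is $P=\operatorname{conv}(X)$. Since $x_r\ge d_r>0$ on $X$, we have $y_r=1$ on $P$.

A *plan* consists of a set of *open* nodes and, for every node $k$, one open node $j\preceq k$ that *serves* $k$. An open node need not serve any node, not even itself. We identify a plan with the point $(x,y)$ in which $y$ indicates the open nodes and $x_j$ is the total demand served by $j$. Every plan belongs to $X$: constraints (1), (2) and (4) are immediate, and (3) holds because the nodes of an ideal are served from within it.

**Lemma 1.** *For every ideal $A$ and every $S\subseteq A$, the inequality*
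$$x(S)+\sum_{j\in A\setminus S}D_j(A)\,y_j\ \ge\ d(A)\tag{5}$$
*is valid for $P$.*

**Proof.** Let $(x,y)\in X$. Let $B$ consist of the nodes of $A$ that are above no $j\in A\setminus S$ with $y_j=1$. Then $B$ is an ideal. On $B\setminus S$ we have $y_j=0$ and hence $x_j=0$, so $x(S)\ge x(B)\ge d(B)$. The sum in (5) counts the demand of every node of $A\setminus B$ at least once, so it is at least $d(A\setminus B)$. $\square$

Call $(A,S)$ *admissible* if $A=A(l_1,l_2)$ is an ideal with $1\le l_2<n$ and $r\in S\subseteq A$. For such a pair, put $A^i=\{1,\dots,l_i\}$ and $S^i=\{t:(i,t)\in S\}$. Writing $D^i_{tl}=\sum_{u=t}^l d_u^i$, which is zero for $t>l$, inequality (5) becomes
$$\sum_{t\in S^1}x_t^1+\sum_{t\in S^2}x_t^2+\sum_{t\in A^1\setminus S^1}(D^1_{tl_1}+D^2_{tl_2})y_t^1+\sum_{t\in A^2\setminus S^2}D^2_{tl_2}y_t^2\ \ge\ D^1_{1l_1}+D^2_{1l_2}.$$
So the admissible pairs give exactly the $(l_1,l_2,S^1,S^2)$-inequalities of [10].

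## 3. Polyhedral analysis

### 3.1. Dimension and trivial facets

Let $p$ be the plan in which only $r$ is open. For $j\ne r$, let $p_j$ be obtained from $p$ by opening $j$, and let $q_j$ be obtained from $p_j$ by letting $j$ serve all nodes above it.

**Theorem 1** ([10, Theorems 2 and 3]). *The dimension of $P$ is $4n-2$. For $j\ne r$, the inequalities $x_j\ge0$, $x_j\le M_jy_j$ and $y_j\le1$ define facets of $P$.*

**Proof.** Ignore the coordinates $x_r$ and $y_r$. Then $p$ is zero, and $p_j$ and $q_j$ are zero except that $(x_j,y_j)$ equals $(0,1)$ and $(M_j,1)$, respectively. These $4n-1$ plans are therefore affinely independent. As (1) and $y_r=1$ hold on $P$, its dimension is $4n-2$.

The inequality $x_j\ge0$ is tight at all these plans except $q_j$, and $x_j\le M_jy_j$ is tight at all except $p_j$. The inequality $y_j\le1$ is slack at $p$, and opening $j$ in the other $4n-2$ plans gives affinely independent points at which it is tight. $\square$

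### 3.2. The projection of the UFL formulation and the facet conditions

Let $Q$ be the set of points satisfying the *trivial constraints* (1), (2), $y\le1$ and $y_r=1$. Note that (2) implies $y\ge0$. For $j\preceq k$, let $v_{jk}$ be the amount produced at $j$ for the demand at $k$. The linear relaxation of the *UFL* formulation consists of (1), (2), $y\le1$ and
$$\sum_{j\preceq k}v_{jk}=d_k\quad\forall k,\qquad\sum_{k\succeq j}v_{jk}\le x_j\quad\forall j,\qquad0\le v_{jk}\le d_ky_j\quad\forall j\preceq k.\tag{6}$$
It implies $y_r=1$, since $d_r=v_{rr}\le d_ry_r$. This equation is left implicit in the statement of [10, Theorem 5].

**Theorem 2** ([10, Theorem 5]). *The projection of the linear relaxation of the UFL formulation onto the variables $(x,y)$ is the set of points of $Q$ that satisfy (5) for all admissible pairs.*

**Proof.** Fix $(x,y)\in Q$. Form a network with a source, a sink, and a supply copy and a demand copy of $V$. Join the source to supply node $j$ with capacity $x_j$, supply node $j$ to each demand node $k\succeq j$ with capacity $d_ky_j$, and demand node $k$ to the sink with capacity $d_k$. Solutions of (6) correspond to flows of value $d(V)$.

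The cut whose sink side contains the supply nodes $S$ and the demand nodes $A$ has capacity $x(S)+\sum_{j\notin S}D_j(A)y_j+d(V\setminus A)$. The maximum value of a flow equals the minimum capacity of a cut [5], so (6) is solvable if and only if, for all $A,S\subseteq V$,
$$x(S)\ge\sum_{k\in A}d_k\,g_S(k),\qquad\text{where }\ g_S(k)=1-y(\{j\notin S:j\preceq k\}).\tag{7}$$
When $A$ is an ideal and $S\subseteq A$, this is (5). It remains to turn any pair $(A,S)$ violating (7) into an admissible one.

Replace $A$ by $\{k:g_S(k)>0\}$. This set maximizes the right-hand side of (7), and it is an ideal because $g_S$ is nonincreasing. Then replace $S$ by $S\cap A$, which does not increase $x(S)$ and does not change $g_S$ on $A$. The pair still violates (7). Hence $r\in S$, since otherwise $y_r=1$ would give $g_S\le0$.

If $(2,1)\notin A$, add it to $A$. The set remains an ideal, and the right-hand side grows by $d_1^2(1-y_1^2)\ge0$. Finally $A\ne V$, because for $A=V$ inequality (5) follows from (1) and (2). So the pair is admissible. $\square$

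**Theorem 3** ([10, Theorem 6]). *Let $(A,S)$ be admissible and let $R=A\setminus S$. Inequality (5) defines a facet of $P$ if and only if*
$$\text{every node outside }A\text{ is above some node of }R.\tag{8}$$
*Condition (8) holds if and only if at least one of the following holds:*

i. $A^1\setminus S^1$ *contains a period* $t\le l_2+1$;

ii. $A^1\setminus S^1\ne\emptyset$ *and* $A^2\setminus S^2\ne\emptyset$;

iii. $A^1=S^1=T$ *and* $A^2\setminus S^2\ne\emptyset$.

**Proof.** Let $F$ be the face of $P$ defined by (5). It contains neither $p$ nor any $p_k$, as these plans have $x(S)=d(V)>d(A)$.

Suppose that (8) fails, and let $k$ be minimal among the nodes outside $A$ that are above no node of $R$. By minimality, all nodes $j\prec k$ lie in $A$, so $A\cup\{k\}$ is an ideal. Passing from $(A,S)$ to $(A\cup\{k\},S)$ adds $d_ky_k$ to the left-hand side of (5) and $d_k$ to the right-hand side. By Lemma 1, $y_k=1$ on $F$. Since $p_k\notin F$, the face $F$ is strictly contained in the facet $y_k=1$, and so it is not a facet.

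Suppose now that (8) holds, and let $\alpha x+\beta y=\gamma$ hold on $F$. Since $m\notin S$ and $r\in S$, we can subtract multiples of (1), of (5) as an equation, and of $y_r=1$ to obtain $\alpha_m=\alpha_r=\beta_r=0$. It suffices to show that $F\ne\emptyset$ and $\alpha=\beta=0$.

Let $\pi$ be the plan with open set $V\setminus R$ in which $r$ serves $A$ and each node outside $A$ serves itself. For $j\in R$, obtain $\pi_j$ from $\pi$ by opening $j$ and letting it serve the nodes of $A$ above it. The plans $\pi$ and $\pi_j$ lie in $F$. Each change below preserves $x(S)$ and the setups in $R$, so it gives another plan in $F$.

- For $k\in S$, let $k$ serve itself in $\pi$. This gives $\alpha_k=\alpha_r=0$.
- For $k\notin S$, let $k$ serve $m$, starting from $\pi$ if $k\notin A$ and from $\pi_k$ if $k\in R$. This gives $\alpha_k=\alpha_m=0$. Thus $\alpha=0$.
- For $k\in S\setminus\{r\}$, close $k$ in $\pi$. This gives $\beta_k=0$.
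- For $k\notin A$, use (8) to choose $j\in R$ with $j\preceq k$. In $\pi_j$, let $j$ serve $k$ and close $k$. This gives $\beta_k=0$.

Comparing $\pi_j$ with $\pi$ gives $\beta_j=0$ for $j\in R$. Hence $F$ is a facet.

For the last assertion, observe that (8) holds for the nodes of item 1 exactly when $l_1=n$ or $A^1\setminus S^1\ne\emptyset$. As $l_2<n$, it holds for the nodes of item 2 exactly when it holds for $(2,l_2+1)$, that is, when (i) holds or $A^2\setminus S^2\ne\emptyset$. These two requirements amount to (i) or (ii) if $A^1\ne S^1$, and to (iii) if $A^1=S^1$. $\square$

### 3.3. The convex hull for two periods

We now prove the main theorem, using only Lemma 1 and the fact that plans belong to $X$.

**Theorem 4** ([10, Theorem 7]). *For $n=2$ and positive demands, $P$ is the set of solutions of*
$$x_1^1+x_2^1+x_1^2+x_2^2=d_1^1+d_2^1+d_1^2+d_2^2,\qquad y_1^1=1,\tag{9}$$
$$0\le x_2^1\le(d_2^1+d_2^2)y_2^1,\qquad0\le x_1^2\le(d_1^2+d_2^2)y_1^2,\qquad0\le x_2^2\le d_2^2y_2^2,\tag{10}$$
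$$y_2^1\le1,\qquad y_1^2\le1,\qquad y_2^2\le1,\tag{11}$$
$$x_1^1+d_2^1y_2^1+d_1^2y_1^2\ge d_1^1+d_2^1+d_1^2,\tag{12}$$
$$x_1^1+d_2^1y_2^1+x_1^2\ge d_1^1+d_2^1+d_1^2,\tag{13}$$
$$x_1^1+x_2^1+d_1^2y_1^2\ge d_1^1+d_2^1+d_1^2.\tag{14}$$

The coefficient $d_1^2+d_2^2$ in (10) is the one in constraints (6) and (22) of [10]. Inequality (52) of that paper should be read with this coefficient.

**Proof.** Write $a=(1,2)$ and $b=(2,1)$, so that $V=\{r,a,b,m\}$. Constraints (9)–(11) hold on $P$. So do (12)–(14), which are the inequalities (5) for $A=\{r,a,b\}$ and $S=\{r\}$, $\{r,b\}$, $\{r,a\}$.

Conversely, let $(x,y)$ satisfy (9)–(14). Subtracting each of (12)–(14) from the first equation in (9) gives
$$x_m+\sum_{j\in R}(x_j-d_jy_j)\le d_m\tag{15}$$
for the three nonempty sets $R\subseteq\{a,b\}$. By (10) and (11), this also holds for $R=\emptyset$. Define
$$w_j=\min\Big\{\frac{x_j}{d_j},\,y_j\Big\},\quad z_j=\frac{\max\{x_j-d_jy_j,\,0\}}{d_m}\quad(j=a,b),\qquad w_m=0,\quad z_m=\frac{x_m}{d_m}.$$
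For $j\in\{a,b,m\}$, these definitions and (10)–(11) give
$$x_j=d_jw_j+d_mz_j,\qquad0\le w_j\le y_j\le1,\qquad0\le z_j\le y_j.$$
Moreover, (15) for $R=\{j\in\{a,b\}:x_j>d_jy_j\}$ reads $z_a+z_b+z_m\le1$.

We can therefore choose disjoint intervals $Z_a,Z_b,Z_m\subseteq[0,1)$ of lengths $z_a,z_b,z_m$. Extend each $Z_j$ to an interval $Y_j\subseteq[0,1)$ of length $y_j$, and choose an interval $W_j\subseteq Y_j$ of length $w_j$. All intervals are half-open, so those of length zero are empty. For $\theta\in[0,1)$ and $j\in\{a,b,m\}$,

- open $j$ if $\theta\in Y_j$;
- let $j$ serve itself if $\theta\in W_j$;
- let $j$ serve $m$ if $\theta\in Z_j$.

Open $r$ as well, and let it serve all remaining nodes. No node is served twice, because the $Z_j$ are disjoint and $W_m=\emptyset$. Only open nodes serve, because $W_j\cup Z_j\subseteq Y_j$. So each $\theta$ defines a plan.

The average of these plans over $\theta\in[0,1)$ is a convex combination of finitely many points of $X$. At each node $j\ne r$, its setup value is $y_j$ and its production is $d_jw_j+d_mz_j=x_j$. It also agrees with $(x,y)$ at $r$, since both points satisfy (9). Hence $(x,y)\in P$. $\square$

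**Example 1.** Let all demands be 1, and list coordinates in the order $r,a,b,m$. Take $x=(\tfrac94,1,\tfrac34,0)$ and $y=(1,\tfrac12,\tfrac12,0)$. We may choose $Z_a=W_a=Y_a=[0,\tfrac12)$, $Z_b=[\tfrac12,\tfrac34)$ and $W_b=Y_b=[\tfrac12,1)$. The resulting decomposition is
$$x=\tfrac12(2,2,0,0)+\tfrac14(2,0,2,0)+\tfrac14(3,0,1,0),$$
with open sets $\{r,a\}$, $\{r,b\}$ and $\{r,b\}$.

By Theorems 1 and 3, every inequality in (10)–(14) defines a facet. For (12)–(14), condition (8) holds because $R\ne\emptyset$ and $m$ is the only node outside $A$.

## 4. Concluding remarks

We have reproved Yaman's projection, facet and two-period convex hull theorems under their original assumption of positive demands. The convex hull proof is constructive and needs no information about the coefficients of facets.

It also shows what is special about two periods: only the demand at $m$ can be served by more than one node other than $r$, so only one family of intervals has to be disjoint. With three periods there are several such families, and they cannot always be fitted into common sets $Y_j$, as the fractional extreme points in [10, Appendix B] show. We do not address the description of $P$ for $n\ge3$.
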